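\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\BLoss}{\mathrm{BLoss}}

\begin{document}
\title{Optimal Mechanisms for Sequential Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recommender system can benefit from interaction sequences collected in another domain, but both the items and their order are sensitive.
Sequential differential privacy (SDP), due to Lin, Pan and Ming, protects both.
We show that their mechanism, stated to be $\epsilon$-SDP, has exact privacy parameter $2\epsilon$.
We then give linear-time mechanisms that do satisfy $\epsilon$-SDP, and we prove matching lower bounds against all mechanisms.
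Our mechanisms are exactly optimal for keeping an item in place and for keeping it anywhere in the sequence.
For every resolution in between, we determine the smallest sufficient privacy budget up to an absolute additive constant.
For sequences of length $L$ over $m$ items, protecting the order asymptotically adds nothing to the blockwise loss when $L=o(m^{2/3})$, and the exponent $2/3$ is sharp.
\end{abstract}

\section{Introduction}

Cross-domain sequential recommender systems use the histories of users in an auxiliary domain to improve predictions in a target domain.
These histories reveal which items a user chose and in which order, so they should be perturbed before they are transferred.

Lin, Pan and Ming~\cite{LPM} formalize this requirement as sequential differential privacy (SDP): substituting one entry of a sequence, or swapping two entries, may change the probability of an output by a factor of at most $e^\epsilon$.
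Their main theorem states that the mechanism $\M$ of their system PriCDSR is $\epsilon$-SDP.
It does not say how much of a sequence survives, or whether another mechanism could preserve more.
Moreover, one step of its proof fails on zero-padded sequences.

In this paper, we propose a family of mechanisms called TightSDP and determine the privacy--utility trade-off of SDP.
Consider sequences of length $L$ over $m\ge 3L$ items.
Suppose that each interaction must reappear fewer than $b$ positions from its true place, except with probability $\eta\le 1/2$.
We prove that the smallest budget that allows this is
\begin{equation}\label{eq:intro}
\epsilon^*=\ln\Big(\frac{m}{\eta(1+b\eta)}+\frac{L^2}{\eta(L+b^2\eta)}\Big)\pm O(1).
\end{equation}
The first term is the price of hiding the items, and the second is the price of hiding their order.
By comparison, $\M$ spends at least $2\ln(m/(6\eta))$ for every $b$.

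We make four contributions:
(i) we prove that the exact privacy parameter of $\M$ is $2\epsilon$;
(ii) we achieve $\epsilon$-SDP at the same linear cost, also for sequences with repeated items, which~\cite{LPM} excludes;
(iii) we prove both directions of (\ref{eq:intro});
(iv) we show that our mechanisms are exactly optimal for $b=1$ and $b=L$, and that their blockwise loss is within a factor $1+8L/m^{2/3}$ of optimal in between.

\section{Related Work}

\subsection{Privacy-Preserving Recommendation}
PriCDR~\cite{PriCDR} publishes a private rating matrix for use in another domain and does not consider order.
The work~\cite{HuFang} adds noise inside a graph neural network for sequential recommendation.
PriCDSR~\cite{LPM} is the closest work to ours, and we adopt its problem and its privacy definition.
We are not aware of an earlier correction of its theorem, or of lower bounds for SDP.

\subsection{Differential Privacy for Sequential Data}
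Sequence-CLDP~\cite{CLDP} protects the length and the content of a sequence.
Benvenuti, Rao and Hale~\cite{BRH} apply permute-and-flip to words under Hamming adjacency, where a swap counts as two changes.
Temporal local privacy~\cite{TLDP,Switch} and ranking privacy~\cite{XSC,CYQC} protect the order of the items and leave their identities exposed.

Meehan et al.~\cite{Meehan} combine local randomizers with a Mallows shuffle, so the idea of protecting values and order in two stages is already present there.
We design the two stages so that their combination matches a lower bound for all SDP mechanisms.

\subsection{Optimal Mechanisms}
Our building blocks are randomized response~\cite{Warner}, the exponential mechanism~\cite{MT} and the Ewens distribution~\cite{Ewens,ABT}.
The exponential mechanism is known to be optimal on sufficiently regular graphs~\cite{Alvim,AldaSimon}.
Our Lemma~\ref{lem:set} is an argument of that kind, and a similar count for subsets appears in~\cite{GLS}.
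It accounts only for the cost of hiding items.
For the cost of hiding order, and for overlapping windows, we use a weighted switching inequality (Lemma~\ref{lem:switch}).

\section{Preliminaries}

\subsection{Problem Definition}
Let $[m]=\{1,\dots,m\}$ be the items, let $0$ be the padding symbol, and let $1\le b\le L\le m$ be integers.
The auxiliary domain holds an $n\times L$ matrix with one row per user, and releases a matrix of the same shape.

\begin{definition}[Rows]
A \emph{row} is an element of $\{0,\dots,m\}^L$.
It is \emph{standard} if it consists of zeros followed by distinct items, as in~\cite{LPM}.
A standard row with no zeros is \emph{full}.
\end{definition}

We call the indices of an input \emph{positions} and those of an output \emph{slots}.
Put $K=\lceil L/b\rceil$, and split $[L]$ into $K$ consecutive \emph{blocks} whose sizes differ by at most one.
Since $(b+1)/2\le L/K\le b$, every block size lies in $[b/2,b]$.

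\begin{definition}[Loss at Resolution $b$]
An output row $y$ \emph{keeps} position $i$ of $x$ if $y_s=x_i$ for some slot $s$ with $|s-i|<b$.
The loss $\Loss_b$ of a mechanism is the largest probability that a nonzero position of a standard input is not kept.
The blockwise loss $\BLoss_b$ is defined in the same way, but requires $s$ to lie in the block of $i$.
\end{definition}

We have $\Loss_b\le\BLoss_b$.
The two coincide for $b=1$, where they measure Hamming error, and for $b=L$, where they measure missing items.

\subsection{Sequential Differential Privacy}
Throughout, $\epsilon>0$ and $\theta=e^\epsilon$.
Two distributions are \emph{$\theta$-close} if the probabilities they give to each outcome are within a factor $\theta$ of each other.
Closeness is preserved by post-processing and by mixing with common weights.

\begin{definition}[SDP~\cite{LPM}]
Two matrices are \emph{neighbours} if they differ by the substitution of one entry or by the swap of two entries in one row.
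A mechanism is $\epsilon$-SDP if its output distributions on any two neighbours are $\theta$-close.
\end{definition}

It suffices to study one row.
Our mechanisms and $\M$ treat the rows independently.
Conversely, fixing all but one row of an arbitrary $\epsilon$-SDP mechanism gives an $\epsilon$-SDP mechanism for that row.
Our lower bounds therefore also cover mechanisms that process users jointly.

The mechanism $\M$ of~\cite{LPM} scans $\ell=1,\dots,L$.
At step $\ell$ it draws the output $y_\ell$ from the set consisting of $0$ and the items not yet drawn.
The current entry at position $\ell$ has weight $\theta$, and every other candidate has weight $1$.
If $y_\ell$ is nonzero and occurs later in the row, that occurrence is overwritten by the current entry.

\section{TightSDP}

TightSDP consists of a mechanism $\M_*$ for exact positions and a mechanism $\M_b$ for each resolution $b$.
Both use a random permutation $\pi$ that is independent of the data.
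The shuffled row $x\circ\pi$ has $x_{\pi(s)}$ in slot $s$.

\emph{The Ewens shuffle} on $[N]$ has the law
\[
\Pr[\pi]=\frac{\theta^{\mathrm{cyc}(\pi)}}{\theta(\theta+1)\cdots(\theta+N-1)},
\]
where $\mathrm{cyc}$ counts cycles.
Comparing the normalizers for $N-1$ and $N$ shows that it fixes any given point with probability $\theta/(\theta+N-1)$.
To sample it, for $\ell=1,\dots,N$ we exchange entry $\ell$ with an entry $J_\ell\ge\ell$, giving weight $\theta$ to $J_\ell=\ell$ and weight $1$ to the other choices.
Each permutation arises from exactly one sequence of choices, and it has one cycle for each $\ell$ with $J_\ell=\ell$.

\emph{The label shuffle} on $[L]$ lets each position independently apply to one block.
Its own block has weight $\sqrt\theta$, and every other block has weight $1$.
A block with too many applicants admits a uniformly random subset that fills it, and the other blocks admit all their applicants.
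Admitted positions take uniformly random distinct slots in their block.
Rejected positions are matched uniformly to the remaining slots.

\textbf{Mechanism $\M_*$.}
Extend a standard row $x$ with zeros to length $m$.
Replace all zeros by the unused items in uniformly random order, which gives a permutation $z$ of $[m]$.
Draw $\pi$ from the Ewens shuffle on $[m]$, and output the first $L$ entries of $z\circ\pi$.

This is the scan of~\cite{LPM}, with the padding filled in beforehand and with $0$ removed from the candidates.

\textbf{Mechanism $\M_b$.}
Let
\begin{equation}\label{eq:sigma}
\sigma=\min\Big\{\frac{L-1}{\theta+L-1},\ \frac{3(K-1)}{\sqrt\theta+K-1}\Big\}.
\end{equation}
Given an arbitrary row $x$, perform the following steps.
\begin{enumerate}
\item Form $x\circ\pi$. Use the Ewens shuffle on $[L]$ if the first term attains the minimum in (\ref{eq:sigma}), and the label shuffle otherwise.
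\item For each block, of size $k$ say, let $U$ be the set of items now in it. Extend $U$ to a uniformly random $k$-subset $Z\supseteq U$ of $[m]$.
\item Draw a $k$-subset $V$ of $[m]$ with probability proportional to $\theta^{|V\cap Z|}$. Write $V$ into the block in uniformly random order.
\end{enumerate}
Steps 2 and 3 use independent randomness in each block.
Note that Steps 1 and 3 both use the whole budget.

In Step 3, the number $D=|Z\setminus V|$ equals $d$ with probability proportional to $w_d=\binom kd\binom{m-k}d\theta^{-d}$, and
\begin{equation}\label{eq:rec}
\theta(d+1)^2w_{d+1}=(k-d)(m-k-d)\,w_d .
\end{equation}
We write $\lambda(k)=\E D/k$.
By symmetry, this is the probability that a given item of $Z$ is missing from $V$.

Both mechanisms take $O(L)$ expected arithmetic and hash-table operations per row, hence $O(nL)$ in total.
For $\M_b$, we sample $D$ using (\ref{eq:rec}) and then exchange $D$ uniformly chosen items.
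For $\M_*$, we run only the first $L$ steps of the shuffle and generate an entry of $z$ only when it is touched.

\section{Privacy Analysis}

We first prove the guarantee for TightSDP and then determine the guarantee of $\M$.

\begin{theorem}\label{thm:privacy}
The mechanism $\M_b$ is $\epsilon$-SDP on all rows, with arbitrary zeros and repetitions.
The mechanism $\M_*$ is $\epsilon$-SDP on standard rows.
\end{theorem}

\begin{proof}
For both shuffles and every transposition $\tau$,
\begin{equation}\label{eq:smooth}
\text{the laws of $\pi$ and $\tau\circ\pi$ are $\theta$-close.}
\end{equation}
For the Ewens shuffle, this holds because $\tau$ changes the number of cycles by one.
For the label shuffle, let $c\in[K]^L$ record the applications.
The vectors $c$ and $c\circ\tau$ differ in at most two coordinates, so their probabilities are within a factor $\sqrt\theta\cdot\sqrt\theta$.
The seating rule treats positions symmetrically, so $\Pr[\tau\circ\pi_0\mid c\circ\tau]=\Pr[\pi_0\mid c]$ for every permutation $\pi_0$.
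Summing over $c$ gives (\ref{eq:smooth}).

Now let $x$ and $x'$ be neighbours.

\textbf{Case 1}: $x'=x\circ\tau$ is obtained by a swap.
By (\ref{eq:smooth}), the laws of $x\circ\pi$ and $x'\circ\pi$ are $\theta$-close, and the rest of $\M_b$ is post-processing.
For $\M_*$, couple the completions by $z'=z\circ\tau$ and apply (\ref{eq:smooth}) for each $z$.

\textbf{Case 2}: $x$ and $x'$ differ only at position $i$.

\textbf{Case 2.1} ($\M_b$).
Fix $\pi$.
Only one block is affected.
Its sets $U$ and $U'$ are equal, or they differ by adding, removing or exchanging one item.
We couple $Z$ and $Z'$ so that $|Z\setminus Z'|\le1$.
If $U'$ arises by exchanging $c$ for $a$, let $Z'$ be the image of $Z$ under the transposition of the items $a$ and $c$.
If $U'=U\cup\{a\}$, order $[m]$ uniformly at random and complete both sets with their first missing items.
Then $Z'=Z$ if $a\in Z$, and otherwise $Z'$ has $a$ in place of the last item added to $Z$.
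Removal is symmetric.

Under this coupling, $|V\cap Z|$ and $|V\cap Z'|$ differ by at most one for every $V$.
The normalizer in Step 3 does not depend on $Z$.
Hence the outputs are $\theta$-close.

\textbf{Case 2.2} ($\M_*$).
By symmetry, assume $x'_i=a\ne0$.
Then $a$ does not occur in $x$, so $z^{-1}(a)$ is a zero position of the extended row.
Let $z'$ be $z$ with the entries at $i$ and $z^{-1}(a)$ exchanged.
This is a completion of $x'$.
If $x_i\ne0$, each completion of $x'$ has one preimage.
If $x_i=0$, it has one preimage for each zero position of the extended $x$.
In both cases $z'$ is uniform.
Since $z'=z$ or $z'=z\circ\tau$ for a transposition $\tau$, (\ref{eq:smooth}) completes the proof.
\end{proof}

\begin{theorem}\label{thm:old}
Let $L\ge3$.
On standard rows, $\M$ with parameter $\epsilon$ is $2\epsilon$-SDP, and it is not $\epsilon'$-SDP for any $\epsilon'<2\epsilon$.
Moreover, for every $b$,
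\begin{equation}\label{eq:oldloss}
\Loss_b(\M)\ge\frac{m-L+1}{\theta+m},\quad
\Loss_1(\M)\ge\frac{m}{\theta+m}.
\end{equation}
\end{theorem}

\begin{proof}
Take $x=(0,1,2)$, $x'=(0,2,1)$ and $y=(1,0,2)$.
In both runs, the first draw is $1$ with probability $1/(\theta+m)$.
The rows then become $(1,0,2)$ and $(1,2,0)$.
In the first run, the remaining draws $0$ and $2$ both have weight $\theta$.
In the second run, the draw $0$ has weight $1$ and leaves $(1,0,0)$, so the draw $2$ also has weight $1$.
The normalizers agree, so
\[
\frac{\Pr[\M(x)=y]}{\Pr[\M(x')=y]}=\theta^2=e^{2\epsilon}.
\]
For $L>3$, prepend zeros to all three rows.

For the upper bound, run $\M$ on two neighbours with the same draws.
The normalizers agree at every step.
Neither unprocessed suffix ever contains a repeated item or an item already drawn.
Say that the two suffixes have type 0 if they are equal, type 1 if they differ in one position, and type 2 if they differ by a swap.
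Let $v,v'$ be their first entries and let $d$ be the draw.
The two probabilities of $d$ are equal unless $v\ne v'$ and $d\in\{v,v'\}$, in which case their ratio is $\theta^{\pm1}$.

\textbf{Case 1}: $v=v'$.
The same replacement of symbols is applied to both remainders, so the type does not increase.

\textbf{Case 2}: $v\ne v'$ and the type is 1.
The remainders are equal.
If $d\in\{v,v'\}$, nothing is overwritten and the type becomes 0.
Otherwise at most one position is overwritten, and the type is at most 1.

\textbf{Case 3}: $v\ne v'$ and the type is 2.
The remainders differ in one position $t$, where they hold $v'$ and $v$.
If $d\in\{v,v'\}$, only $t$ can be overwritten, so the type becomes at most 1.
Otherwise at most one further position is overwritten, by $v$ and $v'$ respectively, and the type is at most 2.

Thus the type never increases, and it drops whenever the probabilities differ.
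The total ratio is at most $\theta^2$.

Finally, an item at position $L$ stays there until it is drawn.
It is therefore absent from the output with probability at least
\[
\frac{m-L+1}{\theta+m-L+1}\prod_{\ell=1}^{L-1}\frac{\theta+m-\ell}{\theta+m-\ell+1}=\frac{m-L+1}{\theta+m}.
\]
The bound on $\Loss_1$ comes from the first position of a full row.
\end{proof}

The proof in~\cite{LPM} assumes in its Cases 2.1 and 2.2 that drawing one of two swapped entries makes the suffixes equal.
This fails when the entry drawn is $0$.
In our example both inputs are standard and differ by a swap of two real interactions, and the mechanism itself moves the zero forward.

\section{Utility Analysis}

We address three research questions (RQs).
RQ1: Which budget is necessary and sufficient for a given loss?
RQ2: How close is TightSDP to the exact optimum, and what does protecting the order cost?
RQ3: Can one release serve all resolutions?
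The upper bounds rest on the following lemma.

\begin{lemma}\label{lem:upper}
On any row, $\M_b$ fails to output a nonzero entry in its own block, of size $k$, with probability at most $\lambda+\sigma(1-\lambda)$, where $\lambda=\lambda(k)$.
Furthermore,
\begin{gather}
\sigma\le\min\{L/\theta,\ 3L/(b\sqrt\theta)\},\label{eq:sb}\\
\lambda\le m/\theta,\qquad \lambda^2\le m(1-\lambda)/(k\theta),\label{eq:lu}\\
m(1-\lambda)\le3\theta\lambda(1+k\lambda)\quad\text{if }m\ge3k.\label{eq:ll}
\end{gather}
\end{lemma}

\begin{proof}
The Ewens shuffle moves a position with probability $(L-1)/(\theta+L-1)$.
In the label shuffle, a position applies to another block with probability $p=(K-1)/(\sqrt\theta+K-1)$.
The number of rejections by a block is at most its number of outside applicants, whose mean is
\[
\frac{L-k}{\sqrt\theta+K-1}\le(k+1)p\le2kp.
\]
By symmetry, each of its $k$ positions is rejected by it with probability at most $2p$.
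So Step 1 leaves an entry in its block with probability at least $1-\sigma$.
Step 3 then retains it with probability $1-\lambda$.
This proves the first claim, and (\ref{eq:sb}) follows from $K-1<L/b$.

Summing (\ref{eq:rec}) over $d$ gives
\[
\theta\,\E D^2=\E[(k-D)(m-k-D)]\le mk(1-\lambda).
\]
Since $\E D^2\ge\max\{k\lambda,k^2\lambda^2\}$, we obtain (\ref{eq:lu}).
If $m\ge3k$, then $m-k-D\ge m/3$.
Dividing (\ref{eq:rec}) by $d+1$, summing, and applying Jensen's inequality gives
\[
\theta k\lambda\ge\frac m3\,\E\frac{k-D}{D+1}\ge\frac m3\cdot\frac{k-k\lambda}{k\lambda+1},
\]
which is (\ref{eq:ll}).
\end{proof}

\subsection{The Optimal Privacy Budget (RQ1)}

For $0<\eta\le1/2$, put $T=T_1+T_2$, where
\[
T_1=\frac{m}{\eta(1+b\eta)},\qquad T_2=\frac{L^2}{\eta(L+b^2\eta)}.
\]

\begin{theorem}\label{thm:main}
(a) If $e^\epsilon\ge38\,T$, then $\BLoss_b(\M_b)\le\eta$, and hence $\Loss_b(\M_b)\le\eta$.

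(b) Suppose that $m\ge3L$ or $L\ge20b$.
Then every $\epsilon$-SDP mechanism with $\Loss_b\le\eta$ has $e^\epsilon\ge T/2304$.
This holds even if privacy is required only on full rows, and the loss only on average over all full rows and positions.
\end{theorem}

This proves (\ref{eq:intro}).
The hypothesis of (b) also holds for all $L\le m$ when $b\le m/60$.
For comparison, if $m\ge3L$, then (\ref{eq:oldloss}) forces $\theta\ge m/(6\eta)$ for $\M$, so its true budget is at least $2\ln(m/(6\eta))$.
At constant $\eta$ and for $L\le m^{2/3}$, we thus reduce the budget from $2\ln m$ to the optimal $\ln(m/b)$, up to additive constants.

To prove (b), let $X$ be a uniformly random full row, and let $Y$ be the output of an $\epsilon$-SDP mechanism on $X$.
A \emph{class} is either a set $P$ of positions or the symbol $\mathrm{out}$.
We write $X_P$ for the set of items at the positions $P$, and $X_{\mathrm{out}}$ for the set of items absent from $X$.
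We regard $\mathrm{out}$ as disjoint from every set of positions.

\begin{lemma}\label{lem:switch}
Consider $N$ quadruples $(P,Q,A,C)$, where $P,Q$ are disjoint classes and $A,C\subseteq[m]$ are determined by $Y$.
For each of them let
\begin{align*}
G&=|X_P\cap A|\cdot|X_Q\cap C|,\\
S&=|X_Q\cap A|+|X_P\cap C|.
\end{align*}
Let $g=\sum\E\sqrt G$ and $h=\sum\E S$, summed over the quadruples.
Then $4g^2\le\theta h(h+2N)$.
\end{lemma}

\begin{proof}
Fix a quadruple and an output $y$.
For each full row $x$ there are $G(x)$ pairs $(a,c)$ with $a\in x_P\cap A$ and $c\in x_Q\cap C$.
Exchanging the items $a$ and $c$ gives a full row $x'$ that is a neighbour of $x$.
It satisfies $a\in x'_Q\cap A$, $c\in x'_P\cap C$ and $0<S(x')\le S(x)+2$.
Hence
\[
\frac{\Pr[y\mid x]}{S(x)+2}\le\theta\,\frac{\Pr[y\mid x']}{S(x')}.
\]
The triple $(x',a,c)$ determines $x$.
Each $x'$ therefore arises at most $|x'_Q\cap A|\,|x'_P\cap C|\le S(x')^2/4$ times.
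Summing over $x,a,c,y$ gives $\E[G/(S+2)]\le\theta\,\E S/4$.
By the Cauchy--Schwarz inequality,
\[
g^2\le\sum\E\frac{G}{S+2}\cdot\sum\E(S+2)\le\frac{\theta h}{4}(h+2N).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Suppose that $\lambda(k)>\eta/2$ for some block size $k\ge b/2$.
Then (\ref{eq:lu}) gives
\[
\theta/T_1=\theta\eta/m+\theta b\eta^2/m<2+8.
\]
If instead $\sigma>\eta/2$, then (\ref{eq:sb}) gives
\[
\theta/T_2=\theta\eta/L+\theta b^2\eta^2/L^2<2+36.
\]
Both contradict $\theta\ge38T$, so Lemma~\ref{lem:upper} bounds the loss by $\eta$.

(b) Cut $[L]$ into consecutive intervals $I_1,\dots,I_K$ of length $b$, the last possibly shorter.
Let $W_j=I_{j-1}\cup I_j\cup I_{j+1}$, with $I_0=I_{K+1}=\emptyset$.
Let $A_j$ be the set of items that $Y$ has in the slots $W_j$.
Let $R_j\le b$ count the kept positions in $I_j$, and let $R=\sum_jR_j$.
Then
\[
|X_{I_j}\cap A_j|\ge R_j,\qquad \E(L-R)\le\eta L,\qquad \E R\ge L/2.
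\]
For each kept position $i$, mark one slot $s$ with $|s-i|<b$ and $Y_s=X_i$.
The items of $X$ are distinct, so exactly $L-R$ slots are unmarked.
Each slot lies in at most three of the sets $W_j$.

\textbf{Case 1}: $m\ge3L$.
Let $C$ be the set of items absent from $Y$.
Apply Lemma~\ref{lem:switch} to the quadruples $(I_j,\mathrm{out},A_j,C)$, of which there are $N=K\le2L/b$.

An item of $X_{\mathrm{out}}\cap A_j$ occupies an unmarked slot of $W_j$.
An item of $X_{I_j}\cap C$ belongs to a position that is not kept.
Hence $h\le4\eta L$.

Also $|X_{\mathrm{out}}\cap C|\ge m-2L\ge m/3$ and $\sqrt{R_j}\ge R_j/\sqrt b$.
Hence $g\ge(L/2)\sqrt{m/(3b)}$.
The lemma gives
\[
\frac{L^2m}{3b}\le\theta\cdot4\eta L\Big(4\eta L+\frac{4L}b\Big),
\]
that is, $\theta\ge T_1/48$.

\textbf{Case 2}: $L\ge20b$.
Apply Lemma~\ref{lem:switch} to the quadruples $(I_j,I_k,A_j,A_k)$ with $k\ge j+3$, of which there are $N\le L^2/(2b^2)$.

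If $|j-k|\ge3$, every slot of $W_j$ is more than $b$ away from $I_k$.
So an item of $X_{I_k}\cap A_j$ occupies an unmarked slot of $W_j$, and that slot determines $k$.
Hence $h\le3\eta L$.

Each quadruple has $\sqrt G\ge\sqrt{R_jR_k}\ge R_jR_k/b$.
For each $j$, the indices $k$ with $|k-j|\le2$ contribute at most $5b$ to $R$.
By Jensen's inequality and $\E R\ge L/2\ge10b$,
\[
g\ge\frac{\E[R(R-5b)]}{2b}\ge\frac{(L/2)(L/4)}{2b}=\frac{L^2}{16b}.
\]
The lemma gives
\[
\frac{L^4}{64b^2}\le\theta\cdot3\eta L\Big(3\eta L+\frac{L^2}{b^2}\Big)\le\frac{9\theta\eta L^2(L+b^2\eta)}{b^2},
\]
that is, $\theta\ge T_2/576$.

If both cases apply, then $T\le624\,\theta$.
If only Case 1 applies, then $b^2/L>b/20$, so $T_2\le20(L/m)T_1\le7T_1$ and $T\le384\,\theta$.
If only Case 2 applies, then $b\le L$ gives $T_1\le(m/L)T_2\le3T_2$, so $T\le2304\,\theta$.
\end{proof}

\subsection{Exact Optimality and the Cost of Order (RQ2)}

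\begin{theorem}\label{thm:sharp}
The following statements hold for every $\epsilon>0$.

(a) The minimum of $\Loss_1$ over all $\epsilon$-SDP mechanisms is $(m-1)/(\theta+m-1)$, attained by $\M_*$.
The minimum of $\Loss_L$ is $\lambda(L)$, attained by $\M_L$.

(b) Let $b$ divide $L$ and let $m\ge3b$.
The minimum of $\BLoss_b$ over all mechanisms that are $\epsilon$-private for substitutions alone is $\lambda(b)$.
The $\epsilon$-SDP mechanism $\M_b$ satisfies
\[
\frac{\BLoss_b(\M_b)}{\lambda(b)}\le1+8\min\Big\{\frac{Lb}m,\frac L{\sqrt{bm}}\Big\}\le1+\frac{8L}{m^{2/3}}.
\]

(c) Let $L/m^{2/3}\to\infty$, with $L$ a multiple of $b=\lceil m^{1/3}\rceil$.
Then there are budgets at which $\lambda(b)\to0$, while eventually every $\epsilon$-SDP mechanism has $\Loss_b>1/2$.
\end{theorem}

By (a) and Theorem~\ref{thm:old}, $\M_*$ has a smaller Hamming loss than $\M$ at the same parameter, and it spends half the true budget.

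\begin{lemma}\label{lem:set}
Let $X$ be uniform among the standard rows with a fixed set of nonzero positions, and let $P$ consist of $k$ of these positions.
If $A$ is a $k$-subset of $[m]$ determined by the output of an $\epsilon$-SDP mechanism on $X$, then $\E|X_P\setminus A|\ge k\lambda(k)$.
If $P$ contains all the nonzero positions, privacy for substitutions suffices.
\end{lemma}

\begin{proof}
Let $p_d=\Pr[|X_P\setminus A|=d]$.
Fix an output, and say that $x$ is at level $d$ if $|x_P\setminus A|=d$.
A row at level $d$ has $(k-d)(m-k-d)$ pairs $a\in x_P\cap A$, $c\notin x_P\cup A$.
Exchanging $a$ and $c$ gives a neighbour at level $d+1$, and each row at that level arises $(d+1)^2$ times.
If $P$ contains all the nonzero positions, every such exchange is a substitution.
Summing the privacy constraints gives
\[
(k-d)(m-k-d)\,p_d\le\theta(d+1)^2p_{d+1}.
\]
By (\ref{eq:rec}), $p_d/w_d$ is nondecreasing on $0\le d\le\min\{k,m-k\}$.
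By Chebyshev's sum inequality, the mean of $(p_d)$ is at least $\E D=k\lambda(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $b$ divide $L$.
Apply Lemma~\ref{lem:set} to the rows whose nonzero positions form the last block $P$.
Take for $A$ any $b$-subset, chosen by a fixed rule, that contains the items output in this block.
This gives $\BLoss_b\ge\lambda(b)$ for every mechanism that is private for substitutions.

(a) We have $\lambda(1)=(m-1)/(\theta+m-1)$.
The mechanism $\M_*$ leaves a nonzero entry $x_i$ in place exactly when $\pi(i)=i$, so it attains this value.
For $b=L$ we have $K=1$ and $\sigma=0$, so $\M_L$ attains $\lambda(L)$.

(b) Omitting Step 1 of $\M_b$ attains $\lambda=\lambda(b)$.
This variant is private for substitutions by Case 2.1 in the proof of Theorem~\ref{thm:privacy}.
For $\M_b$ itself, Lemma~\ref{lem:upper} bounds the ratio by $1+\rho$, where $\rho=\sigma(1-\lambda)/\lambda$.
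By (\ref{eq:sb}) and (\ref{eq:ll}),
\[
\rho\le3L(1+b\lambda)/m\le6Lb/m.
\]
If $b\lambda\le1$, the same bound gives $\rho\le6L/m\le6L/\sqrt{bm}$.
If $b\lambda>1$, then (\ref{eq:ll}) gives $m(1-\lambda)\le6\theta b\lambda^2$, and so
\[
\rho\le\frac{3L}{b\sqrt\theta}\cdot\frac{\sqrt{1-\lambda}}\lambda\le\frac{3\sqrt6\,L}{\sqrt{bm}}\le\frac{8L}{\sqrt{bm}}.
\]
The minimum in the statement is at most $(Lb/m)^{1/3}(L/\sqrt{bm})^{2/3}=L/m^{2/3}$.

(c) Take $\eta=1/2$ and $\theta=T_2/600$.
Since $T_2\ge\min\{L,L^2/b^2\}$, we have $\theta b/m\to\infty$, and (\ref{eq:lu}) gives $\lambda(b)\to0$.
Eventually $L\ge20b$, and Case 2 in the proof of Theorem~\ref{thm:main} rules out $\Loss_b\le1/2$.
\end{proof}

Table~\ref{tab} evaluates our bounds for the three catalogues of~\cite{LPM}, which have $m=59{,}513$, $91{,}169$ and $236{,}049$ items.
The entries come from (\ref{eq:oldloss}), Theorem~\ref{thm:sharp}(a) and Lemma~\ref{lem:upper}.

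\begin{table}[ht]
\caption{Retention $1-\Loss_b$ for $L=50$, computed from the bounds.}
\label{tab}
\centering
\begin{tabular}{lccccc}
\hline
 & True $\epsilon$ & $b$ & Movie & CD & Book\\
\hline
$\M$ & 10 & any & $\le.0034$ & $\le.0022$ & $\le.0009$\\
$\M$ & 20 & any & $\le.271$ & $\le.196$ & $\le.086$\\
$\M_*$ & 10 & 1 & $.270$ & $.195$ & $.085$\\
$\M_{10}$ & 10 & 10 & $\ge.59$ & $\ge.52$ & $\ge.36$\\
$\M_{50}$ & 10 & 50 & $\ge.79$ & $\ge.75$ & $\ge.63$\\
\hline
\end{tabular}
\end{table}

Two variants adapt the output format on standard rows without affecting privacy.

First, our mechanisms replace padding by random items.
To preserve it, rename a zero at position $i$ as a new item $m+i$, and turn the new items into zeros at the end.
A swap between standard rows never moves a zero, so neighbours remain neighbours.
The upper bounds then hold with $m+L$ in place of $m$, and they also cover the zeros.

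Second, $\M_b$ may output an item in two blocks.
To avoid this, apply it to the first $L$ entries of the completion $z$ used by $\M_*$, and replace all repeated output items by zeros.
The couplings of $z$ and $z'$ in the proof of Theorem~\ref{thm:privacy} make these truncated rows equal or neighbours, so privacy holds.
If $b<L$ divides $L$, an item enters another given block with probability $b\lambda(b)/(m-b)$.
The loss therefore grows by at most $\lambda(b)(L-b)/(m-b)\le\lambda(b)L/m$.

\subsection{One Release for All Resolutions (RQ3)}

At small budgets the loss is close to one, so the retention $1-\Loss$ is the more informative quantity.

\begin{theorem}\label{thm:all}
Let $m\ge L^2$, $\epsilon>0$ and $b=\min\{L,\lceil m/\theta\rceil\}$.
For all $r\in[L]$ simultaneously,
\[
1-\Loss_r(\M_b)\ge\tfrac1{32}\min\{1,r\theta/m\}.
\]
Every $\epsilon$-SDP mechanism has $1-\Loss_r\le2\min\{1,r\theta/m\}$.
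\end{theorem}

\begin{proof}
For a uniformly random full row, Lemma~\ref{lem:set} with $k=1$ gives $\Pr[Y_s=X_i]\le\theta/m$ for all $s$ and $i$.
A union bound over at most $2r-1$ slots proves the second claim.

For the first claim, either $b=L$ and $\sigma=0$, or $\theta>m/L\ge L$ and $\sigma\le1/2$.
Consider a position in a block of size $k$.
Using (\ref{eq:lu}) when $\lambda(k)\ge1/2$, we get $1-\lambda(k)\ge\frac14\min\{1,k\theta/m\}$.
A retained item takes a uniform slot of the block, and at least $\min\{r,k\}$ of these slots are at distance less than $r$ from its position.
The retention is thus at least
\[
\tfrac18\min\{1/k,\theta/m\}\min\{r,k\}.
\]
Let $t=\min\{1,\theta/m\}$.
Then $\frac12\min\{L,1/t\}\le k\le2/t$.
So the first minimum is at least $t/2$, and the second is at least $\frac12\min\{r,1/t\}$.
The claim follows because $\min\{1,rt\}=\min\{1,r\theta/m\}$.
\end{proof}

\section{Conclusions and Future Work}

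We have shown that the mechanism of PriCDSR spends twice its stated budget, and we have given linear-time mechanisms that meet the stated guarantee.
They are exactly optimal at the finest and coarsest resolutions.
Under the hypothesis of Theorem~\ref{thm:main}, they use the optimal budget up to an additive constant at every resolution.
Their output has the shape of their input, so the recommender in the target domain needs no change.

Our results concern the fidelity of the released sequences, and we have not measured recommendation accuracy.
Since $\M_b$ gives up the order inside each block, the best resolution for a given recommender is an empirical question.
The exact optimal loss for $1<b<L$ remains open, as do the corresponding trade-offs for approximate privacy and for neighbours that differ by an insertion in the middle of a sequence.

\end{document}
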